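# On the number of observations saved by the Vincze-statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferger's $V$-test standardizes the one-sided Smirnov-statistic by its location. We compare the sample sizes at which the two tests reach a given power against a fixed alternative as the level tends to zero. For samples of equal size the $V$-test never needs more than a bounded number of extra observations. Its saving is unbounded unless $F-G$ peaks at the pooled median in a cusp of order at most $3/2$. In the normal location model the two tests have the same Bahadur slope, yet the saving is asymptotic to $cN^{1/3}$, where $c$ involves the variance of Chernoff's distribution. We also determine the largest saving possible with the Vincze-statistic. For unequal sample sizes the domination can fail.

**Keywords:** Vincze-statistic, Smirnov-test, Bahadur efficiency, deficiency, cube root asymptotics

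**MSC Classification:** 62G10, 62G20, 62E20

## 1 Introduction

Two independent i.i.d. samples $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ are drawn from continuous distribution functions $F$ and $G$. Write $F_n,G_m$ for the empirical distribution functions and $Z_{(r)}$ for the pooled order statistics. The Smirnov-test ($S$-test) rejects $H_0:F=G$ when $D=\sup_x\{F_n(x)-G_m(x)\}$ is large. Let $R$ be the first rank $r$ such that this supremum is attained at $Z_{(r)}$. Vincze [18] found the null-distribution of $(R,D)$ for $m=n$. In [19] he applied the Neyman-Pearson lemma to this pair for a special alternative; see also Koul and Quine [14].

Ferger [3] proposed the $V$-test, which rejects for large values of
$$T=\frac{D}{\sqrt{R(n+m-R)}}\qquad(T=0\text{ if }D=0).$$
He proved that $\sqrt{nm(n+m)}\,T$ converges under $H_0$ to the Maxwell-Boltzmann law $\chi_3$. From the almost sure limit of $(n+m)T$ he argued that the $V$-test should be superior when $F-G$ peaks in a tail. His simulation, however, uses a normal shift with $m=n$. There the peak lies at the pooled median, where that argument predicts no gain.

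We ask **how many observations the knowledge of $R$ is worth**. Take $m=n$, fix $(F,G)$ and a power $\beta\in(0,1)$, and let $N_S$ and $N_V$ be the least $n$ at which the exact level-$\alpha$ tests have power at least $\beta$. Let $N_*$ be the least $n$ at which some level-$\alpha$ test based on $(R,D)$ has power at least $\beta$. That test may be tailored to $(F,G)$, as Vincze's is. All tests are non-randomized. We study the deficiencies $N_S-N_V$ and $N_S-N_*$, in the sense of Hodges and Lehmann [6], as $\alpha\to0$.

The Bahadur slope of the $S$-test goes back to Abrahamson [1] and Klotz [12]. Inglot, Ledwina and Ćmiel [9] show that maximizing a weighted two-sample process gives intermediate efficiency at least one relative to the $S$-test; see also Ledwina [15]. There the weight is applied before maximizing, and the comparison is of first order. Kallenberg [10] obtains Bahadur deficiencies of logarithmic order for likelihood ratio tests in exponential families. Here powers of $N_S$ appear instead. They come from the fluctuations of the maximizing point, whose cube root behaviour is known from Chernoff [2], Kim and Pollard [11], and Hsieh and Turnbull [8].

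Section 2 gives the null tails and the first-order comparison. Section 3 approximates the power with error $O(n^{-1/2})$. Section 4 contains the main results, Theorems 4 and 5. Section 5 treats unequal sample sizes and fixed levels. Two lemmas are deferred to the appendix.

## 2 Null tails and first-order comparison

Outside Section 5 we take $m=n$. Applying $H=(F+G)/2$ to the observations preserves the ranks a.s. We may therefore assume that $F(u)+G(u)=2u$ on $[0,1]$. Put
$$\Delta=F-G,\qquad d=\max\Delta,$$
so that $\Delta=(F-G)\circ H^{-1}$ on the original scale. We assume $d>0$, but not $F\ge G$.

The symbols $\mathbb P_0$ and $\mathbb P$ refer to $H_0$ and $(F,G)$. The norms $\|\cdot\|$ and $\|\cdot\|_p$ are the supremum norm and the $L^p$-norm. Positive constants $c,C$ may depend on $F,G,\beta$, and estimates are meant for large $n$.

Let
$$\psi(x)=(1+x)\log(1+x)+(1-x)\log(1-x)=\sum_{k\ge1}\frac{x^{2k}}{k(2k-1)},\qquad 0\le x\le1.$$
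For $0<u<1$ and $0\le y\le2\min\{u,1-u\}$ define
$$w(u,y)=\frac{y}{2\sqrt{u(1-u)}},\qquad I(u,y)=u\,\psi\Big(\frac y{2u}\Big)+(1-u)\,\psi\Big(\frac y{2(1-u)}\Big).\tag{1}$$
Write $D_n,R_n$ for $D,R$, and put
$$U_n=\frac{R_n}{2n},\qquad W_n=w(U_n,D_n)=nT,\qquad L_n=\psi^{-1}(I(U_n,D_n)),$$
with $W_n=L_n=0$ if $D_n=0$. Cutting both samples at $Z_{(R_n)}$ gives a $2\times2$ table with Pearson statistic $2nW_n^2$ and likelihood ratio statistic $2n\psi(L_n)$. The upper $L_n$-test is called the $L$-test, and its required sample size is $N_L$.

The function $z\mapsto\psi(\sqrt z)-z^2/6$ is convex. Apply Jensen's inequality at the points $w^2(1-u)/u$ and $w^2u/(1-u)$ with weights $u$ and $1-u$, where $w=w(u,y)$. This gives
$$I(u,y)\ge\psi(w)+\frac{w^4(1-2u)^2}{6u(1-u)}.\tag{2}$$
In particular $D_n\le W_n\le L_n\le1$.

**Proposition 1.** *Uniformly for $x$ in compact subsets of $(0,1)$,*
$$\mathbb P_0(D_n\ge x)=e^{-n\psi(x)+O(1)},\qquad \mathbb P_0(W_n\ge x)=e^{-n\psi(x)+O(1)},$$
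$$\mathbb P_0(L_n\ge x)=e^{-n\psi(x)+O(\log n)}.$$
*Moreover, each attainable value of $(R_n,D_n)$ has null probability at least $n^{-C}e^{-n\psi(l)}$, where $l$ is the corresponding value of $L_n$.*

*Proof.* Under $H_0$ the walk $r\mapsto n(F_n-G_n)(Z_{(r)})$ passes through a feasible point $(r,j)=(2nu,ny)$ with probability
$$\pi(r,j)=\binom r{(r+j)/2}\binom{2n-r}{(2n-r-j)/2}\Big/\binom{2n}n.$$
The entropy bounds for binomial coefficients and $4^n/(2\sqrt n)\le\binom{2n}n\le4^n$ give
$$(2n+1)^{-2}e^{-nI(u,y)}\le\pi(r,j)\le2\sqrt n\,e^{-nI(u,y)}.\tag{3}$$

By Gnedenko and Korolyuk [4], $\mathbb P_0(D_n\ge x)=\binom{2n}{n+\lceil nx\rceil}/\binom{2n}n$. Stirling's formula yields the first assertion, and hence the lower bounds for $W_n$ and $L_n$. Summing (3) over $O(n^2)$ points gives the upper bound for $L_n$.

For $W_n$ we sum $\pi(r,j)$ over the points with $w\ge x$. At these points, (2) and the convexity of $\psi$ give
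$$I(u,y)\ge\psi(x)+c(w-x)+c(u-\tfrac12)^2.$$
Fix a small $\delta>0$. By (3), the points with $w-x>\delta$ or $|u-\frac12|>\delta$ contribute $o(e^{-n\psi(x)})$. At the other points both arguments of $\psi$ in (1) stay away from $1$, so Stirling's formula gives $\pi(r,j)\le Cn^{-1/2}e^{-nI(u,y)}$. For fixed $r$ the values of $w$ are at least $1/n$ apart. These points therefore contribute at most
$$Cn^{-1/2}e^{-n\psi(x)}\sum_{k\ge0}e^{-ck}\sum_r e^{-c(r-n)^2/(4n)}=O(e^{-n\psi(x)}).$$

Finally, let $j\ge1$. By the cycle lemma, some cyclic shift of the first $r$ steps reaches its maximum only at its end. Likewise, some cyclic shift of the remaining steps has no positive partial sum. Hence
$$\mathbb P_0(R_n=r,\ nD_n=j)\ge\frac{\pi(r,j)}{r(2n-r)},$$
and (3) applies. For $j=0$ and even $r$, the number of paths is the product of the Catalan numbers with indices $r/2-1$ and $n-r/2$. This product is at least $cn^{-3}4^n$. ∎

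For a random variable $M$ put $q(M)=\max\{x:\mathbb P(M\ge x)\ge\beta\}$. Suppose that $M$ is a statistic with finite range. Then $\mathbb P(M>q(M))<\beta$, so its exact upper test has power at least $\beta$ if and only if $\mathbb P_0(M\ge q(M))\le\alpha$.

Let $\ell_n^S,\ell_n^V,\ell_n^L$ be the values of $-\log\mathbb P_0(M\ge q(M))$ for $M=D_n,W_n,L_n$. Let $e^{-\ell_n^*}$ be the least size of a critical region for $(R_n,D_n)$ with power at least $\beta$. These numbers are finite, and in all four cases
$$N=\min\{n:\ell_n\ge\log(1/\alpha)\}.\tag{4}$$
A region with power at least $\beta$ must contain an attainable point with $L_n\le q(L_n)$. So, as long as the quantiles stay in a compact subset of $(0,1)$, Proposition 1 gives
$$\begin{aligned}
\ell_n^S&=n\psi(q(D_n))+O(1),&\ell_n^V&=n\psi(q(W_n))+O(1),\\
\ell_n^L&=n\psi(q(L_n))+O(\log n),\qquad&\ell_n^*&=\ell_n^L+O(\log n).
\end{aligned}\tag{5}$$

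**Theorem 2.** *Assume that $d<1$ and that $\Delta$ has a unique maximizer $u_0$. Then, as $\alpha\to0$,*
$$N_S\,\psi(d)\sim N_V\,\psi(w(u_0,d))\sim N_L\,I(u_0,d)\sim N_*\,I(u_0,d)\sim\log(1/\alpha).$$
*If $u_0\ne\frac12$, then $\psi(d)<\psi(w(u_0,d))<I(u_0,d)$. If $u_0=\frac12$, these three numbers coincide.*

*Proof.* The Glivenko-Cantelli theorem gives $(U_n,D_n)\to(u_0,d)$ a.s., as in [3, Lemma 1]. Thus $D_n,W_n,L_n$ converge to constants in $(0,1)$, and so do their quantiles. Now use (4), (5) and (2). ∎

## 3 The power when the peak is at the median

First-order theory cannot separate the tests in the case

**(A)** $d<1$, and $\frac12$ is the only maximizer of $\Delta$.

We assume (A) in this section and write
$$A_n=F_n-G_n-\Delta,\qquad\tau_n=Z_{(R_n)},\qquad q_n=q(D_n),$$
$$\sigma^2=\frac{1-d^2}2,\qquad b_V=2d,\qquad b_L=\frac{2d^2\psi''(d)}{\psi'(d)}.$$
As usual, $\Phi$ and $\varphi$ are the standard normal distribution function and density.

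**Proposition 3.** *There are random variables $\mu_n,\zeta_n$ and $\sigma_n\in[c,1]$ with*
$$\sqrt n(\mu_n-d)\xrightarrow{\mathbb P}0,\qquad\sigma_n\xrightarrow{\mathbb P}\sigma,\qquad\|\zeta_n-(\tau_n-\tfrac12)\|_4=O(n^{-1/2})\tag{6}$$
*for which the following holds. For a random variable $\eta$ put*
$$\Pi_n(\eta)=\mathbb E\,\Phi\big(\sqrt n(\mu_n-q_n+\eta)/\sigma_n\big).$$
*Then, uniformly in $h\in\mathbb R$,*
$$\mathbb P(D_n\ge q_n+h)=\Pi_n(-h)+O(n^{-1/2}).\tag{7}$$
*If $(M_n,b)$ is $(W_n,b_V)$ or $(L_n,b_L)$, and $0<b'<b<b''$ are fixed, then for all $h$,*
$$\Pi_n(b'\zeta_n^2-h)-Cn^{-1/2}\le\mathbb P(M_n\ge q_n+h)\le\Pi_n(b''\zeta_n^2-h)+Cn^{-1/2}.\tag{8}$$

*Proof.* We condition on the observations near the peak. Let
$$\delta_n=\max\{|u-\tfrac12|:\Delta(u)\ge d-n^{-1/4}\},\qquad J_n=[\tfrac12-\delta_n,\tfrac12+\delta_n].$$
Then $\delta_n\to0$ by (A), and $\delta_n\ge n^{-1/4}/2$ because $\Delta$ is $2$-Lipschitz.

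Call an event *negligible* if its probability is $O(e^{-c\sqrt n})$. By the Dvoretzky-Kiefer-Wolfowitz (DKW) inequality, $\|F_n-F\|$ and $\|G_n-G\|$ are below $n^{-1/4}/4$ outside a negligible event. In that case all maximizers of $F_n-G_n$ lie in $J_n$.

Let $\mathcal F_n$ be generated by the variables $X_i1\{X_i\in J_n\}$ and $Y_i1\{Y_i\in J_n\}$, $i\le n$. The least maximizer $\tilde\tau_n$ of $F_n-G_n$ on $J_n$ is $\mathcal F_n$-measurable. Put
$$\tilde D_n=(F_n-G_n)(\tilde\tau_n),\qquad\tilde U_n=\tfrac12(F_n+G_n)(\tilde\tau_n).$$
Outside a negligible event, $(\tilde\tau_n,\tilde D_n,\tilde U_n)=(\tau_n,D_n,U_n)$.

Let $\nu_1,\nu_2$ count the $X_i$ and the $Y_i$ to the left of $J_n$. Given $\mathcal F_n$, they are independent binomial variables whose success probabilities tend to $(1\pm d)/2$. With $\xi_i=(\nu_i-\mathbb E[\nu_i|\mathcal F_n])/n$ we have
$$\tilde D_n=\mu_n+\xi_1-\xi_2,\qquad\tilde U_n-\tfrac12=\zeta_n+\tfrac12(\xi_1+\xi_2),$$
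where $\mu_n$ and $\zeta_n$ are the conditional expectations of the left sides.

Let $\Omega_n\in\mathcal F_n$ be the event that at most half of each sample falls into $J_n$. Its complement is negligible, and on $\Omega_n$ both $\nu_i$ have conditional variance at least $cn$. Put $\sigma_n^2=n\operatorname{Var}(\xi_1-\xi_2|\mathcal F_n)$ on $\Omega_n$, and $\sigma_n=\sigma$ elsewhere. The proportion of observations in $J_n$ tends to zero, so $\sigma_n\to\sigma$ in probability.

Since $\Delta\le d$,
$$0\le\tilde D_n-d-A_n(\tfrac12)\le\sup_{u\in J_n}|A_n(u)-A_n(\tfrac12)|.$$
The right side has mean $O(\sqrt{\delta_n/n})$ by Lemma 1(i) in the appendix. Also, $\mathbb E[A_n(\frac12)|\mathcal F_n]$ is an average of $n$ bounded, centred i.i.d. variables, each constant outside an event of probability $O(\delta_n)$. Its variance is therefore $O(\delta_n/n)$. This proves the first part of (6). The last part follows from the DKW inequality and
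$$\zeta_n-(\tilde\tau_n-\tfrac12)=\mathbb E[\tilde U_n-\tilde\tau_n|\mathcal F_n],\qquad 2|\tilde U_n-\tilde\tau_n|\le\|F_n-F\|+\|G_n-G\|.$$

Next, for fixed real $K$ and uniformly over $\mathcal F_n$-measurable $\eta$, we claim that
$$\mathbb P\big(\tilde D_n+\eta+K(\xi_1^2+\xi_2^2)\ge q_n\big)=\Pi_n(\eta)+O(n^{-1/2}).\tag{9}$$
For $K=0$ this is the Berry-Esseen theorem, applied conditionally on $\mathcal F_n$. The term with $K$ can change the event only if $|\tilde D_n+\eta-q_n|\le2|K|\xi_i^2$ for $i=1$ or $i=2$. Given $\mathcal F_n$ and $\nu_i$, this confines the other count to at most $1+4|K|n\xi_i^2$ values. On $\Omega_n$ each value has conditional probability $O(n^{-1/2})$. As $n\mathbb E\xi_i^2\le\frac14$, we obtain (9), and with it (7).

The functions $w$ and $\psi^{-1}\circ I$ are smooth near $(\frac12,d)$, even in $u-\frac12$, and equal to $y$ at $u=\frac12$. Moreover, $\partial_u^2I(\frac12,y)=4y^2\psi''(y)$. Taylor's formula shows that, uniformly outside a negligible event,
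$$M_n=D_n+(b+o(1))(U_n-\tfrac12)^2.\tag{10}$$
There, for a suitable $K$,
$$b'\zeta_n^2-K(\xi_1^2+\xi_2^2)\le M_n-\tilde D_n\le b''\zeta_n^2+K(\xi_1^2+\xi_2^2).$$
Now (8) follows from (9). ∎

Put $z=\Phi^{-1}(\beta)$ and $\rho=\varphi(z)/\sigma$. By (6) and (7), $\sqrt n(D_n-d)$ converges in law to $N(0,\sigma^2)$. Since $h\mapsto\Pi_n(h)$ is continuous, we get
$$\sqrt n(q_n-d)\to-\sigma z,\qquad\Pi_n(0)=\beta+O(n^{-1/2}).\tag{11}$$
In particular $\sqrt n(\mu_n-q_n)/\sigma_n\to z$ in probability.

Suppose that $0<s_n=o(n^{-1/2})$ and that $\eta_n/s_n$ is uniformly integrable. The mean value theorem gives $\Pi_n(\eta_n)-\Pi_n(0)=\sqrt n\,\mathbb E[\eta_n\rho_n]$, where $\rho_n$ is bounded and tends to $\rho$ in probability. Thus
$$\Pi_n(\eta_n)=\beta+\rho\sqrt n\,\{\mathbb E\eta_n+o(s_n)\}+O(n^{-1/2}).\tag{12}$$
The last term comes from (11) and does not depend on $\eta_n$.

## 4 Deficiency of the Smirnov-test

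The following theorem requires neither smoothness nor a unique maximizer.

**Theorem 4.** *Let $F,G$ be continuous with $d>0$, let $\beta\in(0,1)$, and let $\alpha\to0$.*

*(a) $N_V\le N_S+O(1)$.*

*(b) $N_S-N_V$ is bounded if and only if, for some $c>0$,*
$$\Delta(u)\le\Delta(\tfrac12)-c\,|u-\tfrac12|^{3/2}\qquad\text{for all }u\in[0,1].\tag{C}$$

*(c) If $\Delta$ has a maximizer other than $\frac12$, or if $d-\Delta(\frac12+t)=o(|t|^{3/2})$ as $t\to0$, then $N_S-N_V\to\infty$. In particular this holds whenever $\Delta$ is twice differentiable at $\frac12$.*

*Proof.* We distinguish three cases.

*Case 1: $d=1$.* Here $\Delta(u)=1-|2u-1|$ satisfies (C), and $D_n=W_n=1$ a.s. The events $\{D_n=1\}$ and $\{W_n=1\}$ coincide, so $N_S=N_V$.

*Case 2: (A) holds.* By (5),
$$g_n:=\ell_n^V-\ell_n^S=(\psi'(d)+o(1))\,n\,(q(W_n)-q_n)+O(1).\tag{13}$$
Lemma 2 in the appendix transfers the behaviour of $g_n$ to $N_S-N_V$. Since $W_n\ge D_n$, the sequence $g_n$ is bounded below. This proves (a).

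Suppose that (C) holds. By Lemma 1(ii) and (6), $n\zeta_n^2$ is bounded in $L^2$. Use (8) with $b''=3d$ and (12) with $s_n=1/n$. For fixed $y$ this gives
$$\mathbb P(W_n\ge q_n+y/n)\le\beta+n^{-1/2}\{\rho(3dn\mathbb E\zeta_n^2-y)+C+o(1)\},$$
with $C$ independent of $y$. For large $y$ the right side is eventually below $\beta$. Hence $g_n$ is bounded.

Suppose that (C) fails. By Lemma 1(iv), (6) and Markov's inequality, there is $p_0>0$ such that, for every large $K$,
$$\mathbb P(\sqrt n|\zeta_n|>K)\ge p_0/2\quad\text{for infinitely many }n.$$
Use (8) with $b'=d$, bound $\zeta_n^2$ below by $K^2n^{-1}1\{\sqrt n|\zeta_n|>K\}$, and apply (12). For these $n$,
$$\mathbb P(W_n\ge q_n+y/n)\ge\beta+n^{-1/2}\{\rho(dK^2p_0/2-y)-C+o(1)\},$$
where $C$ depends on neither $K$ nor $y$. Given any $y$, the bracket is eventually positive if $K$ is large enough. Thus $\limsup g_n=\infty$.

If $d-\Delta(\frac12+t)=o(|t|^{3/2})$, Lemma 1(iv) allows all large $n$ in this argument, and $g_n\to\infty$.

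*Case 3: the set $\mathcal M$ of maximizers contains some $u_1\ne\frac12$.* Then $d<1$ and (C) fails. It suffices to show that $N_S-N_V\ge c\sqrt{N_S}$.

Let $J$ be a compact neighbourhood of $\frac12$ that excludes $u_1$, and put $D_n'=\max_J(F_n-G_n)$. On $\mathcal M$ we have $F(u)=u+d/2$ and $G(u)=u-d/2$. With independent Brownian bridges $B_1,B_2$, define
$$\mathbb G(u)=B_1(u+d/2)-B_2(u-d/2),\qquad d/2\le u\le1-d/2.$$
As in Raghavachari [16], Donsker's theorem and the directional differentiability of the maximum give
$$\sqrt n(D_n-d,\ D_n'-d)\xrightarrow{\mathcal D}(\Gamma,\Gamma'):=\Big(\max_{\mathcal M}\mathbb G,\ \max_{\mathcal M\cap J}\mathbb G\Big),$$
where $\max\emptyset=-\infty$.

The two bridges in $\mathbb G$ are pinned at opposite ends of the interval, so $\mathbb G$ has full support in $C[d/2,1-d/2]$. Hence the distribution function of $\Gamma$ is positive and strictly increasing on $\mathbb R$. It is log-concave, because Gaussian measures are, and therefore continuous. Thus $\sqrt n(q(D_n)-d)\to y_0:=q(\Gamma)$. Full support also gives $\mathbb P(\Gamma'<\Gamma<y_0)>0$.

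If $D_n>D_n'$, the maximum is attained outside $J$. Up to an event of vanishing probability, this implies $W_n\ge d+c$. Consequently, for small $\epsilon>0$,
$$\liminf_n\mathbb P\big(\sqrt n(W_n-d)\ge y_0+\epsilon\big)\ge\mathbb P(\Gamma>y_0+\epsilon)+\mathbb P(\Gamma'<\Gamma<y_0)>\beta.$$
Proposition 1 now yields
$$\ell_n^S=n\psi(d)+(y_0+o(1))\psi'(d)\sqrt n,\qquad\ell_n^V\ge n\psi(d)+(y_0+\epsilon+o(1))\psi'(d)\sqrt n.$$
Take $n=N_S-\lceil c\sqrt{N_S}\rceil$ with $0<c<\epsilon\psi'(d)/\psi(d)$. Then $\ell_n^V\ge\ell_{N_S}^S$ for small $\alpha$, so $N_V\le n$ by (4). ∎

We now determine the size of the saving when (A) holds and
$$d-\Delta(\tfrac12+t)\sim a|t|^\gamma\quad(t\to0),\qquad a>0,\quad\gamma>\tfrac32.\tag{14}$$
Let $B$ be a two-sided standard Brownian motion, and put
$$\Theta=\operatorname*{arg\,max}_{t\in\mathbb R}\{B(t)-|t|^\gamma\},\qquad\varepsilon_n=\Big(\frac2{a^2n}\Big)^{1/(2\gamma-1)}.$$
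The maximizer is a.s. unique [11, Lemma 2.6]. It is a.s. nonzero by the law of the iterated logarithm, and its support is $\mathbb R$ by the Cameron-Martin theorem. For $b>0$ define the positive number
$$y_\gamma(b)=\begin{cases}
b\,\mathbb E\Theta^2,&\gamma<5/2,\\[1mm]
\text{the root }y\text{ of }\ \mathbb E\,\Phi\big(z+\sqrt2(b\Theta^2-y)/(a\sigma)\big)=\beta,&\gamma=5/2,\\[1mm]
b\,q(\Theta^2),&\gamma>5/2.
\end{cases}$$

**Theorem 5.** *Assume (A) and (14), and write $N=N_S$. Then, as $\alpha\to0$,*
$$N_S-N_V\sim\frac{\psi'(d)}{\psi(d)}\,y_\gamma(b_V)\,N\varepsilon_N^2,\qquad N_S-N_L\sim N_S-N_*\sim\frac{\psi'(d)}{\psi(d)}\,y_\gamma(b_L)\,N\varepsilon_N^2.$$
*All three savings thus have exact order $N^{(2\gamma-3)/(2\gamma-1)}$. For $\gamma=2$,*
$$N_S-N_V\sim\frac{2d\,\psi'(d)}{\psi(d)}\Big(\frac2{a^2}\Big)^{2/3}\mathbb E\Theta^2\;N^{1/3},\qquad\frac{N_S-N_V}{N_S-N_*}\to\frac{(1-d^2)\operatorname{artanh}d}{d}.$$

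*Proof.* Since $\gamma>3/2$, we have $\sqrt n\,\varepsilon_n\to\infty$. By Lemma 1(iii) and (6), $\zeta_n/\varepsilon_n$ is bounded in $L^4$ and converges in law to $\Theta$. For $(M_n,b)$ as in Proposition 3 we claim that
$$(q(M_n)-q_n)/\varepsilon_n^2\to y_\gamma(b).\tag{15}$$

If $\gamma<5/2$, then (12) applies with $s_n=\varepsilon_n^2$. For fixed $b_0>0$ and $y$ it gives
$$\Pi_n(b_0\zeta_n^2-y\varepsilon_n^2)=\beta+\rho\sqrt n\,\varepsilon_n^2\{b_0\mathbb E\Theta^2-y+o(1)\}.$$
The errors in (8) are $o(\sqrt n\,\varepsilon_n^2)$. So all limit points in (15) lie between $b'\mathbb E\Theta^2$ and $b''\mathbb E\Theta^2$. Let $b',b''\to b$.

If $\gamma=5/2$, then $\sqrt n\,\varepsilon_n^2=\sqrt2/a$ and
$$\Pi_n(b_0\zeta_n^2-y\varepsilon_n^2)\to\mathbb E\,\Phi\big(z+\sqrt2(b_0\Theta^2-y)/(a\sigma)\big).$$
This limit is continuous in $(b_0,y)$ and strictly decreasing in $y$. Again (8) gives (15).

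If $\gamma>5/2$, then $n^{-1/2}=o(\varepsilon_n^2)$. By (10), $(M_n-q_n)/\varepsilon_n^2$ converges in law to $b\Theta^2$. The quantiles converge because $\Theta^2$ has support $[0,\infty)$.

By (5) and (15),
$$\ell_n^V-\ell_n^S\sim\psi'(d)y_\gamma(b_V)\,n\varepsilon_n^2,\qquad\ell_n^L-\ell_n^S\sim\ell_n^*-\ell_n^S\sim\psi'(d)y_\gamma(b_L)\,n\varepsilon_n^2.$$
Lemma 2 turns these relations into the assertions. For the last formula use $\psi'(d)=2\operatorname{artanh}d$ and $\psi''(d)=2/(1-d^2)$. ∎

**Example 1.** For $F(x)=\Phi(x+\theta)$ and $G=\Phi$ with $\theta>0$, condition (14) holds with
$$\gamma=2,\qquad d=2\Phi(\theta/2)-1,\qquad a=\frac{\theta}{2\varphi(\theta/2)}.$$
Here $\Theta$ has Chernoff's distribution, and $\mathbb E\Theta^2\approx0.26356$ by [5]. At the shift $\theta=0.4$ used in [3], the ratio $(N_S-N_V)/N_S^{1/3}$ tends to approximately $4.11$. This is about $98\%$ of the saving achieved by the best test based on $(R,D)$ for that alternative. These are limits as $\alpha\to0$ and do not rank the tests at conventional levels.

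**Remark 1.** If $d>\sup(G-F)$, the assertions about $N_S$ and $N_V$ also hold for the two-sided tests in Section 4 of [3]. Indeed, the lower tail bounds in Proposition 1 remain valid, and the union bound is only doubled. Under $(F,G)$ the one-sided and two-sided Vincze-statistics agree outside an event of exponentially small probability.

## 5 Unequal sample sizes and fixed levels

Now let $m=pn$ with fixed $p\in\mathbb N$, and let $N_S,N_V$ be the required values of $n$. For $p\ge2$ the $V$-test can lose a fixed proportion of the sample.

**Theorem 6.** *Let $p\ge2$, $F(x)=\Phi(x+\theta)$ and $G=\Phi$. As $\theta\downarrow0$, both $\liminf_{\alpha\to0}N_S/N_V$ and $\limsup_{\alpha\to0}N_S/N_V$ tend to*
$$\kappa=\frac{2p\log p}{p^2-1}<1.$$

*Proof.* Put $\lambda=1/(p+1)$, $\omega=\lambda(1-\lambda)$ and
$$k(s)=s\log\frac s\lambda+(1-s)\log\frac{1-s}{1-\lambda},$$
$$J(u,y)=u\,k\Big(\lambda+\frac{\omega y}u\Big)+(1-u)\,k\Big(\lambda-\frac{\omega y}{1-u}\Big).$$
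Consider a lattice point $(u,y)=(\frac{i+j}{n+m},\frac in-\frac jm)$ with $y>0$. The entropy bounds and cyclic shifts used for Proposition 1 show that $(R/(n+m),D)$ takes this value with null probability $\exp\{-(n+m)J(u,y)+O(\log n)\}$.

By Hoeffding [7, Theorem 1], $k(s)\ge\kappa(s-\lambda)^2/(2\omega)$ on $[0,1]$, with equality at $s=1-\lambda$. Hence
$$J(u,y)\ge\tfrac12\kappa\omega v^2,\qquad v=\frac y{\sqrt{u(1-u)}}.\tag{16}$$
Given a small $v>0$, choose $u$ with $\omega v\sqrt{(1-u)/u}=1-2\lambda$. Then $u=O(v^2)$ and $J(u,y)=\frac12\kappa\omega v^2+O(v^4)$. This point is interior to the feasible region, so it is a limit of lattice points with no smaller $v$. Thus all limit points of $-(n+m)^{-1}\log\mathbb P_0((n+m)T\ge v)$ equal $\frac12\kappa\omega v^2+O(v^4)$.

The corresponding rate for $\{D\ge y\}$ is $2\omega y^2(1+o(1))$ as $y\to0$. Indeed, $J$ increases in $y$, and (16) excludes $u$ near $0$ or $1$. Elsewhere $J(u,y)\sim\omega y^2/(2u(1-u))$ uniformly.

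Under the alternative, $D\to d$ and $(n+m)T\to d/\sqrt{u_0(1-u_0)}$ a.s. by [3, Lemma 1], where $u_0=\lambda\Phi(\theta/2)+(1-\lambda)\Phi(-\theta/2)$. As $\theta\downarrow0$ we have $d\to0$ and $u_0\to\frac12$. The ratio of the two rates therefore tends to $\kappa$, and (4) completes the proof. ∎

At a fixed level the loss has a bound that is the same for every direction of the alternative and every $p$. Let $x_2,x_3$ be the upper $\alpha$-quantiles of $\chi_2,\chi_3$, and put $x_0=\sqrt{-2\log\beta}$.

**Theorem 7.** *Fix $0<\alpha<\beta<1$ and $p\ge1$. Let $G$ be uniform on $[0,1]$ and let $F_\theta(u)=u+\theta h(u)+o(\theta)$ uniformly, where $h\ge0$ is continuous, $h\not\equiv0$ and $h(0)=h(1)=0$. Then*
$$\liminf_{\theta\downarrow0}\frac{N_S}{N_V}\ge\Big(\frac{x_2-x_0}{x_3-x_0}\Big)^2.$$
*For $\alpha=0.05$ and $\beta=0.8$ the bound exceeds $0.699$.*

*Proof.* Put $P(s,x)=\mathbb P(2\max(B_1+sh)\le x)$ for a Brownian bridge $B_1$. This function is jointly log-concave. It is positive, and hence continuous, for $x>0$. Moreover, $P(0,x)=1-e^{-x^2/2}$, and $P(s,x)$ decreases to $0$ as $s\to\infty$. So $P(s_0,x_2)=1-\beta$ for exactly one $s_0>0$.

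Suppose that $n\to\infty$ and $\theta\sqrt{nm/(n+m)}\to s$. The power of the $S$-test tends to $1-P(s,x_2)$. Since $(n+m)T\ge2D$, Ferger's limit theorem shows that the power of the $V$-test is asymptotically at least $1-P(s,x_3)$. If $n$ stays bounded, neither limiting power exceeds $\alpha$.

Let $r=(x_3-x_0)/(x_2-x_0)>1$. The point $(s_0,x_2)$ lies on the segment from $(0,x_0)$ to $(rs_0,x_3)$, and $P(0,x_0)=P(s_0,x_2)=1-\beta$. Log-concavity gives $P(rs_0,x_3)\le1-\beta$. As $P(0,x_3)>1-\beta$, it also gives $P(s,x_3)<1-\beta$ for $s>rs_0$. Hence $\limsup N_V/N_S\le r^2$. ∎

## 6 Appendix

Both lemmas assume (A). The first concerns the maximizing point. Its parts (i)–(iii) follow the usual pattern of cube root asymptotics [11, 17]. Throughout, $t$ is restricted to $[-\frac12,\frac12]$ when it denotes a distance from the peak.

**Lemma 1.**

*(i) For $h\ge n^{-1/2}$, $\ \big\|\sup_{|t|\le h}|A_n(\frac12+t)-A_n(\frac12)|\big\|_6\le C\sqrt{h/n}$.*

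*(ii) If $\gamma\ge3/2$ and $\Delta(\frac12+t)\le d-c|t|^\gamma$ for all $t$, then $\|\tau_n-\frac12\|_4=O(n^{-1/(2\gamma-1)})$.*

*(iii) Under (14), $(\tau_n-\frac12)/\varepsilon_n$ is bounded in $L^4$ and converges in law to $\Theta$.*

*(iv) If (C) fails, there is $p_0>0$ such that $\limsup_n\mathbb P(\sqrt n|\tau_n-\frac12|>K)\ge p_0$ for every $K>0$. If $d-\Delta(\frac12+t)=o(|t|^{3/2})$, this holds with $\liminf$.*

*Proof.* By Komlós, Major and Tusnády [13], for each $n$ we can realize $\sqrt nA_n$ together with independent Brownian bridges $B_1,B_2$ so that the supremum of $|\sqrt nA_n-B_1\circ F+B_2\circ G|$ has $L^6$-norm $O(n^{-1/2}\log n)$. Write each bridge as a Brownian motion minus a linear term, and recall that $F(u)+G(u)=2u$. We obtain a two-sided Brownian motion $B$ with
$$\begin{gathered}
\sqrt{n/2}\,\{A_n(\tfrac12+t)-A_n(\tfrac12)\}=B(t)+r_n(t),\\
\Big\|\sup_{|t|\le h}|r_n(t)|\Big\|_6\le C(h+n^{-1/2}\log n).
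\end{gathered}\tag{17}$$
Brownian scaling gives (i).

(ii) Put $h_n=n^{-1/(2\gamma-1)}\ge n^{-1/2}$, and let $h\ge h_n$. If $h<|\tau_n-\frac12|\le2h$, then $A_n(\tau_n)-A_n(\frac12)\ge ch^\gamma$. By (i), this has probability at most
$$C(h/n)^3h^{-6\gamma}=C(h/h_n)^{-3(2\gamma-1)}\le C(h/h_n)^{-6}.$$
Multiply by $(2h)^4$ and sum over $h=2^ih_n$, $i\ge0$.

(iii) By (A) and compactness, (14) implies the hypothesis of (ii). By (17), the processes
$$s\mapsto\sqrt{n/(2\varepsilon_n)}\,\{(F_n-G_n)(\tfrac12+\varepsilon_ns)-(F_n-G_n)(\tfrac12)\}$$
converge weakly, uniformly on compact sets, to $B(s)-|s|^\gamma$. Their maximizers are tight by (ii), and the limit is continuous with a unique maximizer. The argmax theorem [17, Theorem 3.2.2] gives the convergence in law.

(iv) If (C) fails, there are nonzero $t_i\to0$ with $d-\Delta(\frac12+t_i)=o(|t_i|^{3/2})$. Take $t=t_i$ and $n=\lceil(2K/t_i)^2\rceil$. Under the stronger hypothesis, take all large $n$ and $t=2K/\sqrt n$. In both cases $\sqrt n|t|\ge2K$ and $\sqrt n|t|\to2K$. Hence
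$$\sqrt{n/|t|}\,\{d-\Delta(\tfrac12+t)\}\to0.$$
The event
$$(F_n-G_n)(\tfrac12+t)>\max_{|s|\le|t|/2}(F_n-G_n)(\tfrac12+s)$$
forces $\sqrt n|\tau_n-\frac12|>K$. By (17) and $\Delta\le d$, its probability is at least $p_0-o(1)$, where $p_0=\mathbb P(B(1)>\max_{|s|\le1/2}B(s))>0$. ∎

The second lemma converts differences of logarithmic levels into differences of sample sizes.

**Lemma 2.** *Let $\ell_n'=\ell_n^S+g_n$ with $g_n=o(n)$. Define $N'$ by (4), and put $k=N_S-N'$. As $\alpha\to0$, each of the following properties passes from $g_n$ to $k$: being bounded below, being bounded, being unbounded above, and tending to infinity. If $g_n\sim cn^r$ with $c>0$ and $0<r<1$, then $k\sim cN_S^r/\psi(d)$.*

*Proof.* We first show that, uniformly for $1\le j\le n$,
$$\ell_{n+j}^S-\ell_n^S=j\psi(d)+O(j^{3/4}).\tag{18}$$
Add $j$ observations to each sample, and let $A_j'$ be the centred process formed from the new observations. Then $A_{n+j}-A_n=\frac j{n+j}(A_j'-A_n)$. Outside a negligible event it follows that
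$$|D_{n+j}-D_n|\le\eta:=jn^{-5/4}+\tfrac jn\|A_j'\|.$$
The variable $\eta$ is independent of $D_n$, and $\mathbb E\eta\le Cj^{3/4}/n$ by the DKW inequality. The function $h\mapsto\Pi_n(h)$ has derivative at most $C\sqrt n$. Conditioning on $\eta$ and using (7), we get, uniformly in $h$,
$$\mathbb P(D_{n+j}\ge q_n+h)=\Pi_n(-h)+O(j^{3/4}n^{-1/2}).$$
By continuity and (11),
$$\Pi_n(q_n-q_{n+j})-\Pi_n(0)=O(j^{3/4}n^{-1/2}).$$
Also $|q_n-q_{n+j}|\le Cn^{-1/2}$ by (11). On this range the derivative of $\Pi_n$ is at least $c\sqrt n$, by (6) and (11). Therefore $|q_{n+j}-q_n|\le Cj^{3/4}/n$. Inserting this and $q_{n+j}=d+O(n^{-1/2})$ into (5) proves (18).

Put $t=\log(1/\alpha)$. By (4) we have $N'\sim N_S$ and
$$\ell_{N_S-1}^S<t\le\ell_{N_S}^S,\qquad\ell_{N'-1}'<t\le\ell_{N'}'.$$
The increments of $\ell_n^S$ are bounded by (18), so
$$g_{N'-1}-C\le\ell_{N_S}^S-\ell_{N'}^S\le g_{N'}+C.$$
By (18), the middle term equals $k\psi(d)+O(|k|^{3/4})$. This gives every assertion except the one on being unbounded above.

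For that one, take a subsequence along which $g_n\to\infty$, and choose $t=\ell_n'$. Then $N'\le n$, $N_S\sim n$ and $\ell_{N_S}^S-\ell_n^S\ge g_n$. By (18), $k\ge N_S-n\to\infty$. ∎

## References

[1] I. G. Abrahamson, Exact Bahadur efficiencies for the Kolmogorov-Smirnov and Kuiper one- and two-sample statistics, *Ann. Math. Statist.* **38** (1967), 1475–1490.

[2] H. Chernoff, Estimation of the mode, *Ann. Inst. Statist. Math.* **16** (1964), 31–41.

[3] D. Ferger, On a transform of the Vincze-statistic and its exact and asymptotic distribution, arXiv:2509.00452 (2025).

[4] B. V. Gnedenko and V. S. Korolyuk, On the maximum discrepancy between two empirical distributions, *Dokl. Akad. Nauk SSSR* **80** (1951), 525–528.

[5] P. Groeneboom and J. A. Wellner, Computing Chernoff's distribution, *J. Comput. Graph. Statist.* **10** (2001), 388–400.

[6] J. L. Hodges and E. L. Lehmann, Deficiency, *Ann. Math. Statist.* **41** (1970), 783–801.

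[7] W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* **58** (1963), 13–30.

[8] F. Hsieh and B. W. Turnbull, Nonparametric methods for evaluating diagnostic tests, *Statist. Sinica* **6** (1996), 47–62.

[9] T. Inglot, T. Ledwina and B. Ćmiel, Intermediate efficiency in nonparametric testing problems with an application to some weighted statistics, *ESAIM Probab. Stat.* **23** (2019), 697–738.

[10] W. C. M. Kallenberg, Bahadur deficiency of likelihood ratio tests in exponential families, *J. Multivariate Anal.* **11** (1981), 506–531.

[11] J. Kim and D. Pollard, Cube root asymptotics, *Ann. Statist.* **18** (1990), 191–219.

[12] J. Klotz, Asymptotic efficiency of the two sample Kolmogorov-Smirnov test, *J. Amer. Statist. Assoc.* **62** (1967), 932–938.

[13] J. Komlós, P. Major and G. Tusnády, An approximation of partial sums of independent RV's, and the sample DF. I, *Z. Wahrsch. Verw. Gebiete* **32** (1975), 111–131.

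[14] H. L. Koul and M. P. Quine, The Bahadur efficiency of the Reimann-Vincze statistics, *Studia Sci. Math. Hungar.* **9** (1974), 399–403.

[15] T. Ledwina, On weighted Kolmogorov-Smirnov-type tests for the two-sample problem, arXiv:2612.05321 (2026).

[16] M. Raghavachari, Limiting distributions of Kolmogorov-Smirnov type statistics under the alternative, *Ann. Statist.* **1** (1973), 67–73.

[17] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, New York, 1996.

[18] I. Vincze, Einige zweidimensionale Verteilungs- und Grenzverteilungssätze in der Theorie der geordneten Stichproben, *Publ. Math. Inst. Hungar. Acad. Sci.* **2** (1957), 183–209.

[19] I. Vincze, On some questions connected with two-sample tests of Smirnov type, *Proc. Fifth Berkeley Symp.* **I** (1967), 657–666.
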